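\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf How far heterogeneous time delays can postpone the onset of synchronization in mean-field oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transmission delays, and their placement in a network, can raise the coupling needed for synchronization by orders of magnitude. We determine how large this effect can be for Kuramoto populations in the mean-field limit, with a common frequency distribution, non-negative weights and arbitrary link delays. For Lorentzian frequencies with centre $\mu>0$ and width $\gamma$, set $R=\sqrt{\mu^2+\gamma^2}$ and $s=(2/\pi)\arctan(\mu/\gamma)$. Over all strongly connected networks with unit spectral radius and mean delay $T\ge4/R$, the supremum of the coupling at which incoherence first becomes unstable lies between $R(RT)^s/3$ and $9R(RT)^s$. A sharp power law also holds for Gaussian and other regular frequency distributions. For uniform all-to-all coupling and $\gamma\to0$, we show that a link average of $\cos\mu\tau$ above $1/\sqrt2$ forces an onset of order $\gamma$ however the delays are arranged, and that no smaller constant does.
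\end{abstract}

\maketitle

\section{Introduction}

In the brain and in other extended oscillatory systems, a signal may travel for a large part of a cycle before it acts. An attractive link can then behave as a repulsive one, so the onset of a collective rhythm depends on the whole matrix of delays. This matrix is rarely known in detail. It is therefore important to know which conclusions hold for every possible architecture.

The basic quantity is the critical coupling $K_c$ at which incoherence first becomes unstable. Without delays it is set by the leading eigenvalue of the weights \cite{restrepo,barreto}. With delays it has been found for a single delay \cite{yeung} and for gamma-distributed delays placed at random \cite{lee,skardal}. For example, exponential delays of mean $T$ give $K_c=2\gamma[1+\mu^2T^2/(1+\gamma T)^2]$ \cite{skardal}, which saturates for large $T$. Petkoski \emph{et al.} \cite{petkoski} placed one bimodal histogram of delays on three architectures and obtained very different thresholds. Recent work on general delay matrices concerns the stability of phase-locked states \cite{jolly,barioni}. We know of no earlier upper bound on $K_c$ that covers all architectures. Even finiteness is not evident, since it fails when the delays are replaced by phase lags \cite{mallada}.

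The examples of Ref.~\cite{petkoski} raise two questions. How far can any space-time structure raise $K_c$? And when does the histogram guarantee a low threshold, whatever the structure? We study both in the mean-field limit, for any finite number of populations.

The main result answers the first question up to a constant factor. For non-negative weights and regular frequency distributions, the largest possible $K_c$ grows as a power $T^s$ of the mean delay (Theorems \ref{th:main} and \ref{th:general}). The exponent depends only on the natural frequencies, and the constants do not depend on the network. For Lorentzian frequencies we also show that incoherence is unstable at most large couplings (Theorem \ref{th:most}). If in addition the delays are bounded, a coherent solution exists at all but a discrete set of the unstable couplings (Proposition \ref{pr:wave}).

For the second question we take uniform all-to-all weights and a narrow Lorentzian. We find the best possible criterion in terms of the Fourier coefficient of the histogram at the mean frequency, apart from a boundary curve (Theorem \ref{th:hist}). The extremal networks extend model B of Ref.~\cite{petkoski} to many populations.

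\section{Model}

Consider $M$ infinitely large populations whose natural frequencies have a common probability density $g(\omega)$. Let $z_a(t)$ be the average of $\e^{i\theta}$ over population $a$. An oscillator of this population obeys
\begin{equation}
\dot\theta=\omega+K\im(\xi_a\e^{-i\theta}),\qquad
\xi_a(t)=\sum_{b=1}^M W_{ab}\int z_b(t-\tau)\,h_{ab}(d\tau).
\label{eq:model}
\end{equation}
Here $K>0$, and $h_{ab}$ is the distribution of delays on the links from $b$ to $a$. It may be any probability measure on $[0,\infty)$ with a finite mean $\bar\tau_{ab}$. The matrix $W$ is non-negative and irreducible, and we fix the scale of $K$ by giving $W$ spectral radius $1$. We call these data a \emph{network}. No symmetry is assumed.

Let $l$ and $v$ be the positive left and right Perron vectors of $W$, with $\sum_a l_av_a=1$. The \emph{mean delay} is
\begin{equation}
T=\sum_{a,b}l_aW_{ab}v_b\,\bar\tau_{ab}.
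\end{equation}
The coefficients sum to one, so $T$ never exceeds the longest delay.

Uniform all-to-all coupling corresponds to $W_{ab}=p_b$, where $p_b>0$ is the fraction of oscillators in population $b$. If also $h_{ab}=h_{ba}$, we call the network an \emph{arrangement} of the histogram
\begin{equation}
h=\sum_{a,b}p_ap_b\,h_{ab}.
\end{equation}
In this case $T$ is the ordinary mean of $h$. Random placement of the delays is the arrangement with $M=1$, and models A and B of Ref.~\cite{petkoski} have $M=2$.

\section{Low-dimensional dynamics}

For a Lorentzian $g$ with centre $\mu$ and width $\gamma>0$, the Ott--Antonsen ansatz \cite{ott,lee} gives
\begin{equation}
\dot z_a=(i\mu-\gamma)z_a+\frac K2\,(\xi_a-z_a^2\,\overline{\xi_a}).
\label{eq:OA}
\end{equation}
For any $g$, the first harmonic of the continuity equation, linearized at incoherence, is $\dot u_a=i\omega u_a+K\xi_a/2$ with $z_a=\int u_ag\,d\omega$. Growing modes $\e^{\lambda t}$ are therefore given by
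\begin{equation}
\det\Big[I-\frac K2\,G(\lambda)A(\lambda)\Big]=0,\qquad
G(\lambda)=\int\frac{g(\omega)\,d\omega}{\lambda-i\omega},\qquad
A_{ab}(\lambda)=W_{ab}\hat h_{ab}(\lambda),
\label{eq:char}
\end{equation}
where $\hat h(\lambda)=\int\e^{-\lambda\tau}h(d\tau)$. Note that $\re G>0$ for $\re\lambda>0$. The Lorentzian has $G=1/(\lambda+\gamma-i\mu)$.

We call $g$ \emph{regular} if $G$ extends to $\re\lambda\ge0$ as a Lipschitz function without zeros, and $\lambda G(\lambda)=1+O(1/|\lambda|)$ there. Lorentzians, Gaussians and their finite mixtures are regular. Indeed $\re G(i\omega)=\pi g(\omega)>0$, and the other two properties follow because $G$ is the Laplace transform of the characteristic function of $g$, which is smooth on $[0,\infty)$ and decays exponentially with its derivatives. All densities below are regular.

Incoherence is \emph{unstable} if Eq.~(\ref{eq:char}) has a root with $\re\lambda>0$, and $K_c$ is the infimum of the unstable couplings. A root on the imaginary axis is \emph{neutral}.

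The determinant tends to $1$ at infinity, so the roots stay bounded when $K$ does. By Rouch\'e's theorem, the unstable couplings form an open set. Hence, if $K_c$ is finite, there is a neutral root at $K=K_c$.

For $x\ge0$ let $\rho(x)$ be the Perron eigenvalue of $A(x)$. It is continuous and non-increasing, and the eigenvalues of $A(\lambda)$ have modulus at most $\rho(\re\lambda)\le1$. In particular $K_c\ge2/\sup|G|$. We also need
\begin{equation}
\rho(x)\ge\e^{-xT},
\label{eq:jensen}
\end{equation}
a form of Kingman's convexity theorem \cite{kingman}. To prove it, note that $P_{ab}=W_{ab}v_b/v_a$ is a stochastic matrix with stationary distribution $l_av_a$. Write the Perron vector of $A(x)$ as $(v_af_a)$, so that $\rho f_a=\sum_bP_{ab}\hat h_{ab}(x)f_b$. Jensen's inequality gives $\log\rho+\log f_a\ge\sum_bP_{ab}(\log f_b-x\bar\tau_{ab})$. Averaging with the weights $l_av_a$ yields Eq.~(\ref{eq:jensen}).

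\subsection{Critical couplings}

Define
\begin{equation}
\alpha=|\arg G(0)|,\qquad s=2\alpha/\pi\in[0,1].
\end{equation}
Replacing $g(\omega)$ by $g(-\omega)$ conjugates the roots of Eq.~(\ref{eq:char}), so we may always assume $\arg G(0)\ge0$. For a Lorentzian we take $\mu>0$ and put $R=\sqrt{\mu^2+\gamma^2}$. Then $\alpha=\arctan(\mu/\gamma)$.

\begin{theorem}\label{th:main}
For Lorentzian $g$, every network with mean delay $T$ satisfies
\begin{equation}
K_c\le2R\,\big[\e\,(RT+2)/s\big]^s .
\label{eq:upper}
\end{equation}
If $RT\ge4$, the supremum over all networks with mean delay $T$ satisfies
\begin{equation}
\tfrac13R\,(RT)^s\le\sup K_c\le9R\,(RT)^s,
\label{eq:law}
\end{equation}
and the lower bound already holds for networks with $M=1$.
\end{theorem}

\begin{theorem}\label{th:general}
For each regular $g$ there are $c,C>0$ with the following property for all $T\ge1$. Every network with mean delay at most $T$ has $K_c\le CT^s$, and some network with $M=1$ and all delays in $[0,T]$ has $K_c\ge cT^s$.
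\end{theorem}

The difficulty in the upper bounds is that positivity of the weights gives an eigenvalue of $A(\lambda)$ only for real $\lambda$, where $G$ is complex. Away from the real axis the eigenvalues of $A$ collide and branch. We therefore replace $G$ by a function that is positive on the positive real axis and has the same phase as $G$ at positive frequencies. Recovering a function from its phase is a classical device of Bode and Omn\`es \cite{bode,omnes}, and analyticity has long been used to bound gain margins \cite{khargonekar}.

In the closed first quadrant set
\begin{equation}
\Psi(\lambda)=\exp\Big[-\frac1\pi\int_0^\infty\frac{\vartheta(t)\,dt}{t-i\lambda}\Big],\qquad
\vartheta(t)=\arg G(it)+\arg G(-it).
\end{equation}
Regularity gives $\vartheta=2\alpha+O(t)$ at $0$ and $\vartheta=O(1/t)$ at infinity. Also $|t-i\lambda|\ge t$ in the quadrant. Subtracting $2\alpha\mathbf 1_{[0,1]}$ from $\vartheta$, we obtain
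\begin{equation}
\Psi(\lambda)=\Big(\frac{-i\lambda}{1-i\lambda}\Big)^s\e^{E(\lambda)},\qquad
|E|\le\frac1\pi\int_0^\infty|\vartheta-2\alpha\mathbf 1_{[0,1]}|\,\frac{dt}t<\infty,
\label{eq:Psi}
\end{equation}
with $E$ continuous. Thus $\Psi$ is bounded and continuous, including at $0$, and $\Psi(i\omega)\ge0$ for $\omega\ge0$.

\begin{lemma}\label{le:neutral}
For every $x>0$, Eq.~(\ref{eq:char}) has a neutral root at some coupling
\begin{equation}
0<K\le\frac{2\sup_{\omega\ge0}\Psi(i\omega)}{|G(x)\Psi(x)|\,\rho(x)}.
\label{eq:neutral}
\end{equation}
This does not require $W$ to be normalized.
\end{lemma}

\begin{proof}
The Poisson formula for the bounded harmonic function $\arg G$ gives
\[
\arg G(x)=\frac1\pi\int_0^\infty\frac{x\,\vartheta(t)}{x^2+t^2}\,dt=-\arg\Psi(x).
\]
So $\Phi=G\Psi$ is positive on the positive real axis. Schwarz reflection extends it to a holomorphic function in $\re\lambda>0$. The extension is continuous up to the imaginary axis, vanishes at infinity, and satisfies $\Phi(\bar\lambda)=\overline{\Phi(\lambda)}$.

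Put $r_0=\Phi(x)\rho(x)>0$, and consider
\[
\{(\lambda,r):\ \re\lambda\ge0,\ r\ge r_0,\ \det[rI-\Phi(\lambda)A(\lambda)]=0\}.
\]
This set contains $(x,r_0)$, and it is compact because $\Phi A$ is bounded and vanishes at infinity. Choose a point with the largest $r$. The determinant tends to $r^M$ at infinity, so it is not identically zero in $\lambda$. If $\re\lambda>0$, Rouch\'e's theorem would give a zero for a slightly larger $r$. Hence $\lambda=i\omega$.

Both $\Phi$ and $A$ commute with conjugation, so we may take $\omega\ge0$. Then $\Phi(i\omega)=G(i\omega)\Psi(i\omega)$, and $\Psi(i\omega)>0$ because $r>0$. Thus $i\omega$ solves Eq.~(\ref{eq:char}) with $K=2\Psi(i\omega)/r$.
\end{proof}

To obtain an unstable root, apply the lemma to $G(\lambda+\varepsilon)$ and $A(\lambda+\varepsilon)$. The first belongs to $g$ convolved with a centred Lorentzian of width $\varepsilon$. The second belongs to the weights $W_{ab}\hat h_{ab}(\varepsilon)$ with exponentially tilted delay distributions. A neutral root of the shifted problem is a root of Eq.~(\ref{eq:char}) with real part $\varepsilon$. Hence the shifted right-hand side of Eq.~(\ref{eq:neutral}) bounds $K_c$ for every $\varepsilon>0$.

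\begin{proof}[Upper bound in Theorem \ref{th:general}]
For $0<\varepsilon\le1$, reflect $g$ if necessary so that $\arg G(\varepsilon)\ge0$. The regularity estimates, and hence the bound on $E$ in Eq.~(\ref{eq:Psi}), are uniform in $\varepsilon$. The shifted exponent tends to $s$ as $\varepsilon\to0$. Therefore
\[
K_c\le\frac{C(1+1/x)^s}{|G(x)|\,\rho(x)}.
\]
Take $x=1/T$, and use Eq.~(\ref{eq:jensen}) together with $\min_{[0,1]}|G|>0$.
\end{proof}

\begin{proof}[Upper bounds in Theorem \ref{th:main}]
Choose the unit of time so that $R=1$. Then $\vartheta(t)=\arg(\e^{2i\alpha}+t^2)$ decreases from $2\alpha$ to $0$, and so $\Psi(i\omega)\le1$.

The positive measure $m=-d\vartheta/\pi$ has mass $s$. It is invariant under $t\mapsto1/t$, because $\vartheta(t)+\vartheta(1/t)=2\alpha$. Consequently $\int\log t\,dm=0$, and
\[
\int\frac{dm}t=\int t\,dm=\frac1\pi\im\int_0^\infty\log\Big(1+\frac{\e^{2i\alpha}}{t^2}\Big)dt=\sin\alpha .
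\]
Integration by parts now gives
\[
-\log|\Psi(x)|=\int\tfrac12\log\Big(1+\frac{t^2}{x^2}\Big)dm
\le\int\Big(\log\frac tx+\frac xt\Big)dm\le-s\log x+x .
\]
Moreover $1/|G(x)|\le1+x\le\e^x$. The shift only replaces $\gamma$ by $\gamma+\varepsilon$ and $\rho(x)$ by $\rho(x+\varepsilon)$. Restoring units and letting $\varepsilon\to0$, we find
\begin{equation}
K_c\le\frac{2R\,(R/x)^s\,\e^{2x/R}}{\rho(x)}\qquad\text{for all }x>0.
\label{eq:rho}
\end{equation}
Equation (\ref{eq:jensen}) and the choice $x=s/(T+2/R)$ give Eq.~(\ref{eq:upper}). If $RT\ge4$, then $RT+2\le3RT/2$. Since $2(3\e/2s)^s\le3\e<9$ for $0<s\le1$, the upper bound in Eq.~(\ref{eq:law}) follows.
\end{proof}

\subsection{Delays that realize the bound}

Broad delay distributions can stabilize a feedback loop because their phase lag stays bounded \cite{omi}. Here we tune the lag to stay just below $\alpha$ over a long range of low frequencies, while the gain falls like $\omega^{-s}$.

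\begin{proof}[Lower bound in Theorem \ref{th:main}]
Let $R=1$, $T\ge4$ and $\omega_0=\mu/2$. The function
\[
\chi(\omega)=\alpha-\arctan\frac{\mu-\omega}{\gamma}
\]
is increasing and convex on $[0,\mu]$, with $\chi(0)=0$ and $\chi(\mu)=\alpha$. Hence $0<\chi(\omega_0)\le s\pi/4$. Define $t_0$ by $s\arctan(t_0\omega_0)=\chi(\omega_0)$, so that $0<t_0\omega_0\le1$.

Choose $t_1\ge t_2>0$ with
\[
t_1+t_2=T/s+t_0,\qquad t_1t_2=\omega_0^{-2}.
\]
This is possible because $\mu=\sin\alpha\ge s$ gives $T/s\ge2/\omega_0$. Note that $t_1\ge1/\omega_0\ge t_0$. Set
\begin{equation}
\hat h(\lambda)=\Big[\frac{1+t_0\lambda}{(1+t_1\lambda)(1+t_2\lambda)}\Big]^s .
\end{equation}
This is the Laplace transform of the infinitely divisible law on $[0,\infty)$ with L\'evy density $s(\e^{-\tau/t_1}-\e^{-\tau/t_0}+\e^{-\tau/t_2})/\tau\ge0$. Its mean is $s(t_1+t_2-t_0)=T$.

Take $M=1$. At $K_c$ there is a neutral root,
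\[
\tfrac12K_c\,\hat h(i\omega)=\gamma+i(\omega-\mu).
\]
For $\omega>0$ the argument of $\hat h(i\omega)$ lies in $(-\pi,0)$. Thus $\im\hat h(i\omega)$ has the sign of $-\omega$, which forces $0<\omega<\mu$. Equating the arguments gives
\[
\chi(\omega)-s\arctan t_0\omega=s\Big[\arctan\frac1{t_1\omega}-\arctan t_2\omega\Big].
\]
The left side is convex and vanishes at $0$ and $\omega_0$. So it is non-positive before $\omega_0$ and non-negative after it. The right side decreases strictly and vanishes at $\omega_0$. Therefore $\omega=\omega_0$, and
\[
K_c=|2\gamma-i\mu|\,\Big[\frac{\omega_0(t_1+t_2)}{(1+t_0^2\omega_0^2)^{1/2}}\Big]^s
\ge\Big(\frac{T}{2\sqrt2}\Big)^s\ge\frac{T^s}3 .\qedhere
\]
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{th:general}]
For $s=0$ use $K_c\ge2/\sup|G|$. For $s>0$ take $M=1$ and $\hat h=H/H(0)$, where
\[
H=\beta+H_0,\qquad H_0(\lambda)=\frac1{\Gamma(s)}\int_0^T\tau^{s-1}(1-\tau/T)\,\e^{-\lambda\tau}d\tau .
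\]
The constant $\beta>0$ will depend only on $g$. All delays lie in $[0,T]$, and $H(0)\ge T^s/2$.

The function $(1-|\tau|/T)_+$ is the characteristic function of the Fej\'er density. So $H_0(\lambda)$ is an average of $(\lambda-iy)^{-s}$ over real $y$, and it takes values in the closed sector $|\arg|\le\alpha$. By continuity this also holds on the imaginary axis, whence $\im[G(0)H_0(i\omega)]\ge0$. Next, split the integral at $1/|\omega|$ and integrate the monotone tail by parts. This gives $|H_0(i\omega)|\le C|\omega|^{-s}$, uniformly in $T$.

Choose $\omega_1\in(0,1]$ such that $\im G(i\omega)\ge c_1>0$ for $|\omega|\le\omega_1$. On this interval the Lipschitz bound on $G$ gives
\[
\im[G(i\omega)H(i\omega)]\ge\beta c_1-|G(i\omega)-G(0)|\,|H_0(i\omega)|\ge\beta c_1-C',
\]
which is positive for large $\beta$. The neutral root at $K_c$ satisfies $G(i\omega)H(i\omega)=2H(0)/K_c$, so it has $|\omega|>\omega_1$. There $|GH|$ is bounded independently of $T$, and $K_c\ge cT^s$ follows.
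\end{proof}

\subsection{Strong couplings}

A bound on the first instability does not exclude a return to stability at larger $K$. Such returns are rare, uniformly over all networks with a given mean delay.

\begin{theorem}\label{th:most}
There is an absolute constant $C$ with the following property. For Lorentzian $g$, any network with mean delay $T$, and any $K_0>2R$, incoherence is unstable for all $K\in[K_0,2K_0]$ outside a set of measure at most
\[
C\,K_0\,\frac{1+RT}{\log(K_0/2R)} .
\]
\end{theorem}

\begin{proof}
Allow $k=K/2$ to be complex. Let $\sigma(k)$ be the largest real part of a root of Eq.~(\ref{eq:char}) in $\re\lambda>0$, with $\sigma=0$ if there is none. It is continuous by Rouch\'e's theorem.

It is also subharmonic. Where $\sigma=0$, the submean inequality is trivial. Near a point with $\sigma>0$, Weierstrass preparation makes the rightmost roots the eigenvalues of a holomorphic companion matrix $N(k)$. Then $\sigma$ is the logarithm of the spectral radius of $\e^{N(k)}$, and the logarithm of the spectral radius of a holomorphic matrix function is subharmonic \cite{vesentini}.

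Fix a real $k\ge K_0/2>\gamma$. Let $x>0$ solve $x+\gamma=k\rho(x)$, and put $\delta=\mu/(x+\gamma)$. At the complex coupling $k(1-i\delta)$ the point $\lambda=x$ is a root, so $\sigma(k(1-i\delta))\ge x$. On the other hand, a root at the coupling $kw$ with $\re\lambda>x$ satisfies
\[
\re\lambda+\gamma\le k|w|\rho(x)=(x+\gamma)|w|.
\]
It follows that
\[
U(\eta)=x+2\mu-\sigma(k(1+\delta\eta))
\]
is non-negative and superharmonic for $|\eta|\le2$, with $U(-i)\le2\mu$.

Let $Z$ be the set of $\eta\in[-1,1]$ at which $\sigma(k(1+\delta\eta))=0$. Then $U\ge x$ on $Z$. In the lower half of the disc $|\eta|<2$, the harmonic measure of $Z$ seen from $-i$ is at least $c|Z|$, with $c>0$ absolute. Hence $c|Z|x\le2\mu$.

By Eq.~(\ref{eq:jensen}), $k/R\le(1+x/R)\e^{xT}\le\e^{x(1+RT)/R}$. Therefore
\[
x/R\ge L:=\frac{\log(K_0/2R)}{1+RT}.
\]
The theorem is trivial if $L\le2$. Otherwise $\delta\le1/2$. Each point of $[K_0,2K_0]$ is then the centre of an open interval, contained in $[K_0/2,3K_0]$, in which the exceptional couplings have density at most $1/(cL)$. Take a finite subcover in which no point is covered more than twice, and sum.
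\end{proof}

\subsection{Steady synchronization}

The instabilities found above come with coherent solutions of the nonlinear equations. The proof uses an equivariant degree of the kind developed for global Hopf bifurcation \cite{ize}.

\begin{proposition}\label{pr:wave}
Let $g$ be Lorentzian and the delays bounded. Apart from finitely many couplings in each bounded interval, at every unstable coupling Eq.~(\ref{eq:OA}) has a solution $z_a=y_a\e^{i\Omega t}$ with $0<\max_a|y_a|<1$.
\end{proposition}

\begin{proof}
We first show that the couplings with a neutral root are finite in number in each bounded interval. Let $Q(w,\lambda)$ be $\det[wI-G(\lambda)A(\lambda)]$ with all factors $w$ removed, and let $Q^*(w,\lambda)=\overline{Q(\bar w,-\bar\lambda)}$. Both are monic polynomials in $w$ over the field of meromorphic functions on $\mathbb C$.

The roots of a monic common divisor are bounded by $|G(\lambda)|$ for $\re\lambda\ge0$, and by $|G(-\bar\lambda)|$ for $\re\lambda\le0$. By Liouville's theorem its lower coefficients vanish. It is thus a power of $w$, and so equals $1$. Hence the resultant of $Q$ and $Q^*$ is a nonzero meromorphic function. It vanishes at every neutral root, where $w=2/K$ is a common root. For bounded $K$ the neutral roots are bounded, so there are finitely many, and each belongs to at most $M$ couplings.

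Now let $K=2k$ be unstable, with no neutral root. Write $y=rw$ with $w\in S=\{w\in\mathbb C^M:\max_a|w_a|=1\}$. We need a zero of
\[
f_a=(\gamma+i\Omega-i\mu)w_a-k(\eta_a-r^2w_a^2\,\overline{\eta_a}),\qquad \eta=A(i\Omega)w,
\]
with $(r,\Omega)$ inside the rectangle $Y=[0,1]\times[-L,L]$, where $L$ is large. The map $f$ commutes with $w\mapsto\e^{i\phi}w$. Put
\[
\Lambda=(\gamma+i\Omega-i\mu)I-(1-r)kA(i\Omega).
\]
On $S\times\partial Y$, no convex combination of $f$ and $\Lambda w$ vanishes:
\begin{itemize}
\item for $r=0$ the two maps agree, and $\Lambda$ is invertible;
\item for $r=1$ and $|w_a|=1$, the $a$-th components of both, multiplied by $\bar w_a$, have real part $\gamma$;
\item for $\Omega=\pm L$ the term $i\Omega w$ dominates.
\end{itemize}
Divide $\det\Lambda$ by $(\gamma+i\Omega-i\mu)^M$, which has no zero in $Y$. The quotient is the determinant in Eq.~(\ref{eq:char}) on the side $r=0$, and it is close to $1$ on the other sides. By the argument principle, the winding number $n$ of $\det\Lambda$ on $\partial Y$ is, up to sign, the number of unstable roots. So $n\ne0$.

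Suppose that $f$ has no zero. Then $\Lambda w$ extends from $S\times\partial Y$ to an equivariant map without zeros on $S\times Y$. Glue two copies of $Y\times\mathbb C^M$ along $\partial Y$ by $\Lambda$, which gives a bundle $\mathcal E$ of degree $\pm n$ on the sphere $S^2$. The extension on one copy and the map $w$ on the other define a nowhere zero section of $\mathcal O(1)\otimes\mathcal E$ over $\mathbb{CP}^{M-1}\times S^2$. But the top Chern class of this bundle is $c_1(\mathcal O(1))^{M-1}c_1(\mathcal E)$, which evaluates to $\pm n\neq0$. This is a contradiction.
\end{proof}

\subsection{Rearranging a fixed histogram}

We now fix $\mu$ and the histogram $h$, and let the Lorentzian width $\gamma$ tend to zero. Put
\begin{equation}
\zeta=\hat h(i\mu),\qquad
\mathcal D=\operatorname{conv}\big(\{|u|\le1/\sqrt2\}\cup\{|c|\le1,\ \re c\le0\}\big).
\end{equation}
For random placement, $K_c$ is of order $\gamma$ whenever $\re\zeta>0$. The next theorem says when this conclusion survives every rearrangement.

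\begin{theorem}\label{th:hist}
(a) If $d=\operatorname{dist}(\zeta,\mathcal D)>0$, then
\[
\limsup_{\gamma\to0}\ \sup_{\text{arrangements of }h}\ \frac{K_c}\gamma\le\frac2d .
\]
In particular, this applies if $\int\cos\mu\tau\,h(d\tau)>1/\sqrt2$.

(b) For every $\zeta$ in the interior of $\mathcal D$, there are a histogram on $[0,2\pi/\mu)$ with $\hat h(i\mu)=\zeta$ and an arrangement of it for which $\inf_{\gamma>0}K_c>0$.
\end{theorem}

\begin{proof}[Proof of (a)]
The matrix $A$ is similar to $\tilde A_{ab}=\sqrt{p_ap_b}\,\hat h_{ab}$. Its Frobenius norm satisfies $\|\tilde A\|_F\le1$, and its quadratic form at the unit vector $(\sqrt{p_a})$ equals $\hat h$. We first show that $\tilde A(i\mu)$ has an eigenvalue with real part at least $d$. The argument adapts Henrici's estimate for the field of values \cite{henrici}.

In a Schur basis, let $\nu_j$ and $N_{jm}$ ($j<m$) be the entries of $\tilde A(i\mu)$, and let $y_j$ be the coordinates of $(\sqrt{p_a})$. Then
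\[
\zeta=\sum_j\nu_j|y_j|^2+\sum_{j<m}N_{jm}\bar y_jy_m .
\]
Replace each $\nu_j$ by $\nu_j-(\re\nu_j)_+$, which lies in the closed left half-plane and has modulus at most $|\nu_j|$. Call the resulting sum $\zeta'$. Then $|\zeta-\zeta'|\le\max_j(\re\nu_j)_+$.

For any angle $\phi$, let $H=\max_{c\in\mathcal D}\re(\e^{i\phi}c)$, so that $2H^2\ge1$. The Cauchy--Schwarz inequality gives
\[
\re(\e^{i\phi}\zeta')\le H\sum_j|\nu_j||y_j|^2+\sum_{j<m}|N_{jm}||y_j||y_m|
\le\Big(H^2\sum_j|y_j|^4+\sum_{j<m}|y_j|^2|y_m|^2\Big)^{1/2}\le H .
\]
Thus $\zeta'\in\mathcal D$, and so $\max_j\re\nu_j\ge d$.

To pass to small $\gamma$ uniformly in the arrangement, use $D(X)=\det(I-X)\,\e^{\operatorname{tr}X}$. In every dimension it satisfies \cite[Theorem 9.2]{simon}
\[
|D(X)-D(X')|\le\|X-X'\|_F\exp\big[C(1+\|X\|_F+\|X'\|_F)^2\big],
\]
with $C$ absolute. Fix $\kappa>1/d$. Suppose that there are $\gamma_n\to0$ and arrangements $\tilde A_n$ of $h$ that are not unstable at $K=2\kappa\gamma_n$. For $\re w>0$ put
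\[
F_n(w)=D\Big(\frac{\kappa\tilde A_n(i\mu+\gamma_nw)}{1+w}\Big),\qquad
F_n^0(w)=D\Big(\frac{\kappa\tilde A_n(i\mu)}{1+w}\Big).
\]
Both are $1+O(1/|1+w|)$, uniformly in $n$. Jensen's inequality gives
\[
\|\tilde A_n(i\mu+\gamma_nw)-\tilde A_n(i\mu)\|_F^2\le\int|\e^{-\gamma_nw\tau}-1|^2\,h(d\tau)\to0 .
\]
By Montel's theorem, $F_n$ and $F_n^0$ have a common locally uniform limit $F\not\equiv0$ along a subsequence. The $F_n$ have no zeros, so by Hurwitz's theorem $F$ has none. But each $F_n^0$ has a zero in the compact set $\{\re w\ge\kappa d-1,\ |w+1|\le\kappa\}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
An interior point of $\mathcal D$ can be written as $\zeta=(1-t^2)u_0+t^2c_0$, with $0<t<1$, $|u_0|<1/\sqrt2$, $|c_0|<1$ and $\re c_0<0$. Take populations $a=-n,\dots,n$. Set $p_0=t$, and set $p_a=(1-t)/(2n)$ and $c_a=-1/n$ for $a\ne0$. Define the symmetric matrix
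\begin{equation}
B_{ab}=u\,[1-\delta_{ab}+i\sgn(a+b)]+c_a\delta_{ab}.
\end{equation}
Choose $u$ so that
\[
\sum_{a,b}p_ap_bB_{ab}=u\Big(1-\sum_ap_a^2\Big)+\sum_ac_ap_a^2=\zeta .
\]
Then $u\to u_0$ as $n\to\infty$, so for large $n$ all $|B_{ab}|\le1$. Each entry is then a convex combination of two points of the unit circle. Hence $B_{ab}=\hat h_{ab}(i\mu)$ for two-point distributions $h_{ab}=h_{ba}$ on $[0,2\pi/\mu)$.

The spectrum follows from a discrete form of the complex symmetry of the Volterra operator \cite{garcia}. Let $J$ be the matrix of ones, $\Sigma_{ab}=\sgn(a-b)$, and $\Pi$ the reflection $a\mapsto-a$. The unitary matrix $V=(I+i\Pi)/\sqrt2$ commutes with $J$, $\operatorname{diag}(p_a)$ and $\operatorname{diag}(c_a)$. Since $\Pi\Sigma=-\Sigma\Pi$, we have $V^{-1}\Sigma V=i\Sigma\Pi$, whose entries are $i\sgn(a+b)$. Therefore
\[
VA(i\mu)V^{-1}=\big[u(J-I+\Sigma)+\operatorname{diag}(c_a)\big]\operatorname{diag}(p_a).
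\]
The matrix $J-I+\Sigma$ is strictly triangular. So the eigenvalues of $A(i\mu)$ are $c_ap_a$, and all have negative real part.

By continuity, the eigenvalues of $A(\lambda)$ have negative real part for $|\lambda-i\mu|\le\delta$, with some $\delta>0$ independent of $\gamma$. An unstable root satisfies $\lambda+\gamma-i\mu=K\nu/2$ for an eigenvalue $\nu$ of $A(\lambda)$. Then $\re\nu>0$ and $|\lambda-i\mu|\le K/2$. Hence $K_c\ge2\delta$ for every $\gamma$.
\end{proof}

For a fixed arrangement, suppose that the largest real part $\nu_*$ of an eigenvalue of $A(i\mu)$ is positive. Then $K_c/\gamma\to2/\nu_*$. The upper bound follows as in (a). The lower bound follows from the neutral root, at which $K_c\re\nu=2\gamma$ and $|\omega-\mu|\le K_c/2\to0$.

This shows that two delays already produce an unbounded effect. Let $\tau_1=\pi/(4\mu)$ and $\tau_2=7\pi/(4\mu)$, so that every link is attractive, with $\cos\mu\tau=1/\sqrt2$. Take equal populations $a=1,\dots,n$. Use $\tau_1$ if $a+b<n+1$, use $\tau_2$ if $a+b>n+1$, and mix them equally if $a+b=n+1$.

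The histogram is $(\delta_{\tau_1}+\delta_{\tau_2})/2$ for every $n$. The same conjugation turns $A(i\mu)$ into $(J+\Sigma)/(n\sqrt2)$, whose only eigenvalue is $1/(n\sqrt2)$. Hence
\begin{equation}
K_c/\gamma\to2\sqrt2\,n\qquad(\gamma\to0).
\end{equation}
The case $n=1$ is random placement, and $n=2$ is model B of Ref.~\cite{petkoski}.

\subsection{Brain delays at EEG frequencies}

Ref.~\cite{petkoski} approximates cortical delays by $18$~ms on $70\%$ of the links and $42$~ms on the rest, with $\gamma=0.1$~rad/s. The mean delay is $T=25.2$~ms. Equation (\ref{eq:upper}) implies $K_c\le2\e R(RT+2)$. At $10$~Hz this is below $1.3\times10^3\,\mathrm{s}^{-1}$ for every network with that mean delay, including networks with heterogeneous weights.

At lower frequencies, and for uniform weights, this histogram meets the criterion of Theorem \ref{th:hist}(a). The set $\mathcal D$ lies in the half-plane $\re\zeta-\im\zeta\le1$, while
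\[
\re\zeta-\im\zeta=\int(\cos\mu\tau+\sin\mu\tau)\,h(d\tau).
\]
The right side equals $1$ at $\mu=0$ and about $1.009$ at $8.6$~Hz. It is concave in between, since $\mu\tau<3\pi/4$ there. So at each positive frequency up to $8.6$~Hz, which includes the delta and theta bands, all arrangements have $K_c=O(\gamma)$ as $\gamma\to0$.

\section{Summary}

In mean-field Kuramoto networks with non-negative weights and a regular frequency distribution, delays of mean $T$ can raise the first instability threshold to order $T^s$ and no further. The exponent is fixed by the phase of the population's response at zero frequency. When only the mean delay is prescribed, and it is large, no architecture exceeds the most suppressive random placement by more than a constant factor.

When the histogram is prescribed and the Lorentzian is narrow, the architecture can matter by an unbounded factor. It cannot destroy an onset of order $\gamma$ if $\hat h(i\mu)$ lies outside $\mathcal D$, and no smaller closed set has this property.

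These results concern infinite populations. We have not proved that the waves of Proposition \ref{pr:wave} are stable. We also do not claim that the constants in Eq.~(\ref{eq:law}), or the rate in Theorem \ref{th:most}, are optimal.

\end{document}
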